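# ON THE INTERIOR POINT CONDITION IN FARKAS TYPE THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Q$ be a closed convex cone generating a real Banach space $F$. Suppose that $(P\cap A^{-1}Q)^o=P^o+A'(Q^o)$ whenever $A$ is a weakly continuous linear mapping into $F$ and $P$ is a linear subspace, not necessarily closed, with $AP$ dense. We prove that $Q$ has an interior point if the density character of $F$ is at most $\max\{\aleph_2,2^{\aleph_0}\}$, if $F$ is reflexive, or if the generalized continuum hypothesis holds. On the other hand, it is consistent with the continuum hypothesis that the positive cone of a space $C_0(L)$ of density character $\aleph_3$ is a counterexample. Thus the necessity of an interior point, in this sense, is independent of ZFC. A corresponding statement is obtained for duality in linear programming.

**Key words:** Farkas type theorems, dense subspaces, interior point conditions, entangled linear orders, duality in linear programming.

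**Classification:** 46A55, 46B26, 03E35, 90C05

---

**1. Introduction.** This note is concerned with the equations

$$\overline{P\cap Q}=\overline Q, \tag{1}$$

$$(P\cap A^{-1}Q)^o=P^o+A'(Q^o). \tag{2}$$

Here $A:E\to F$ is a weakly continuous linear mapping, and $P\subset E$, $Q\subset F$ are convex sets containing zero. Equation (1) is what (2) amounts to when $A$ is the identity and $P$ is a dense cone.

Schirotzek [11, Theorem 3 (ii)] proved (2), without assuming $P$ or $Q$ closed, provided that one of them is a cone and

$$\overline P\cap A^{-1}(\operatorname{int}Q)\ne\emptyset. \tag{3}$$

Many cones have no interior, and one would like to replace $\operatorname{int}Q$ by a larger set, such as the quasi relative interior of [3]. Whatever nonempty substitute is chosen, the resulting condition holds when $A$ is the identity and $P$ is a dense subspace. Every such extension must therefore cover this case. Accordingly, we ask for which sets $Q$ in a Banach space $F$ equation (2) follows from the hypothesis

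$$P\text{ is a linear subspace and }\overline{AP}=F. \tag{4}$$

Theorem 1 identifies these sets, apart from $\{0\}$, as those which meet every dense affine subspace. By a theorem of Yamabe [14], they include the convex sets lying in a closed subspace of finite codimension and having interior there. The question is whether there are other closed examples.

Theorem 2 gives a lower bound: any other closed example requires a non-reflexive space of density character greater than $\max\{\aleph_2,2^{\aleph_0}\}$. Under the generalized continuum hypothesis (GCH) there is none. If $P$ may be any dense convex cone, then no other closed example exists in any Banach space, with no additional axiom.

Theorem 3 shows that the lower bound is exact. In a model of the continuum hypothesis (CH), we construct a space $C_0(L)$ of density character $\aleph_3$ whose positive cone satisfies (2) under (4), although even its quasi relative interior is empty. Hence the usual axioms of set theory (ZFC) do not decide the question. This is our main result.

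In Theorem 4 we show that, for closed convex cones other than subspaces, the same property decides whether linear programs satisfying (4) can have a duality gap.

Equation (1) has been studied for constraint sets in function spaces by Hintermüller, Rautenberg and Rösel [4]. The closest general results known to us concern dense hyperplanes and half-spaces (Klee [7], Rabier [10]), or dense subspaces avoiding a given linear subspace ([2], [9]). They are compared with Theorem 2 after its proof.

**2. Notation and terminology.** Throughout, $F$ is a real Banach space with dual $F'$, and $(E,E')$ is a dual pair of real vector spaces. The adjoint of $A$ is $A'$. The polar of $X\subset E$ is
$$X^o=\{u\in E'\mid \langle x,u\rangle\le1\text{ for each }x\in X\}.$$
Cones contain zero. We write $\operatorname{dens}F$ for the least cardinality of a dense subset of $F$, and $\mathfrak c=2^{\aleph_0}$. For standard facts on Δ-systems and forcing we refer to [8].

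We call a convex set $Q\subset F$ *unavoidable* if it meets every dense affine subspace of $F$. We call it *nearly solid* if it lies in a closed affine subspace of finite codimension and has an interior point relative to that subspace. A cone with $Q-Q=F$ is nearly solid exactly when $\operatorname{int}Q\neq\emptyset$.

Yamabe's theorem [14] states that a dense convex subset of a normed space meets each closed affine subspace of finite codimension in a dense subset of the latter. Consequently, if $Q$ is nearly solid, then (1) holds for every dense convex set $P$, and $Q$ is unavoidable.

**3. Results concerning equations (1) and (2).** The following multiplier rule will also be used in Section 6.

**Lemma 1.** *Let $Q\subset F$ be convex and unavoidable. Let $P$ be a vector space, $A:P\to F$ a linear mapping with dense range, $u$ a linear functional on $P$, and $c\in\mathbb R$. Suppose that $Ax\in Q$ implies $u(x)\le c$. Then there exists $v\in F'$ with $u=v\circ A$ and $v\le c$ on $Q$.*

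*Proof.* The function
$$h(y)=\inf\{c-u(x)\mid x\in P,\ Ax+y\in Q\}$$
is convex, and $h(0)\ge0$. Since $Q$ is unavoidable, $h<+\infty$ everywhere. It follows that $h$ is real-valued. By the algebraic Hahn–Banach theorem, there is a linear functional $v$ on $F$ with $v\le h-h(0)\le h$. Thus
$$v(q-Ax)\le c-u(x)\qquad(q\in Q,\ x\in P).$$
The linear functional $u-v\circ A$ is therefore bounded above, hence zero, and $v\le c$ on $Q$. If $v$ were discontinuous, then $\{v=c+1\}$ would be a dense affine subspace missing $Q$. ∎

**Theorem 1.** *Let $Q\subset F$ be convex, with $0\in Q\ne\{0\}$. The following statements are equivalent:*

(a) *$Q$ is unavoidable.*

(b) *Equation (2) holds for every dual pair $(E,E')$, every weakly continuous linear mapping $A:E\to F$ and every $P\subset E$ satisfying (4).*

(c) *Equation (1) holds for every dense linear subspace $P$ of $F$.*

*Proof.* Assume (a), and let $u\in(P\cap A^{-1}Q)^o$. Lemma 1 with $c=1$ gives $v\in Q^o$ such that $u-A'v$ vanishes on $P$. Hence $u\in P^o+A'(Q^o)$. The opposite inclusion is immediate, so (b) holds.

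If $A$ is the identity and $P$ is a dense subspace, then (2) reads $(P\cap Q)^o=Q^o$. Thus (b) implies (c), by the bipolar theorem.

Finally, suppose that $y+D$ misses $Q$, where $D$ is a dense linear subspace. Then $y\notin D$. On $D_1=D+\mathbb Ry$ define the discontinuous functional $g(d+ty)=t$. As $Q$ is convex and contains zero, $g<1$ on $D_1\cap Q$. Choose $q\in Q$ and $v\in F'$ with $v(q)>1$. The kernel $P$ of the discontinuous functional $g-v$ is dense in $D_1$, hence in $F$. Since $v<1$ on $P\cap Q$, we have $q\notin\overline{P\cap Q}$, and (c) fails. ∎

**4. Results concerning the necessity of interior points.** We first reduce the problem to a well-ordered system of inequalities.

**Lemma 2.** *Let $Q\subset F$ be a closed convex set containing zero which is unavoidable but not nearly solid. Then there are an infinite regular cardinal $\theta$ and functionals $f_\alpha\in F'$ $(\alpha<\theta)$ of norm one such that*
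$$f_\alpha(y)\to0\quad(y\in F),\qquad \varepsilon_\alpha:=\sup_Q f_\alpha\to0.$$
*If $\theta$ is uncountable, then all $\varepsilon_\alpha$ are zero.*

*Proof.* The closed linear hull $F_0$ of $Q$ has finite codimension. Otherwise a discontinuous functional would vanish on $F_0$, and its other level sets would miss $Q$. Functionals on $F_0$ can be composed with a continuous projection onto $F_0$ and then normalized. We may therefore assume that $F_0=F$ and $\operatorname{int}Q=\emptyset$.

For $X\subset Q$ put
$$K(X)=\{f\in F'\mid f\le0\text{ on }Q,\ f=0\text{ on }X\}.$$
We have $K(Q)=\{0\}$. Choose $X$ of least cardinality $\nu$ with $K(X)=\{0\}$.

Suppose that $\nu$ is infinite, and write $X=\{x_\xi\mid\xi<\nu\}$. By minimality there are $f_\xi\in K(\{x_\eta\mid\eta<\xi\})$ of norm one. Every weak\* cluster point of this net belongs to $K(X)$. By weak\* compactness of the dual ball, the net tends to zero. Take a cofinal subfamily of length $\theta=\operatorname{cf}\nu$.

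Suppose that $\nu$ is finite, and let $q$ be the barycentre of $X\cup\{0\}$. Choose $y_n\notin Q$ with $y_n\to q$, and $f_n$ of norm one with $\sup_Qf_n<f_n(y_n)$. A weak\* cluster point $f$ of $(f_n)$ attains its maximum over $Q$ at $q$. It is therefore constant on $X\cup\{0\}$, and so belongs to $K(X)$. Again $f_n\to0$ weak\*, and $0\le\varepsilon_n\le f_n(y_n)\to0$. ∎

For a family of functionals $f_\alpha$ and numbers $\varepsilon_\alpha\ge0$, put
$$Q_0=\{y\in F\mid f_\alpha(y)\le\varepsilon_\alpha\text{ for each }\alpha\},\qquad N=\bigcap_\alpha\ker f_\alpha .$$
The next two proofs follow a common pattern. We take $X\subset F$ with $X+N$ dense and put $I=X\times\mathbb N$, where $\mathbb N=\{1,2,\dots\}$. We then construct a bounded family $(w_i)_{i\in I}$ such that the vectors
$$y_i=x+w_i/j,\qquad i=(x,j),$$
satisfy

$$\sum_{i\in J}\lambda_iy_i\notin Q_0\quad\text{whenever }J\subset I\text{ is finite and nonempty and all }\lambda_i\neq0. \tag{5}$$

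For any $i_0\in I$, the affine subspace $y_{i_0}+N+\operatorname{span}\{y_i\mid i\ne i_0\}$ is then dense and misses $Q_0$.

**Lemma 3.** *If $(f_n)_{n\in\mathbb N}$ is a weak\* null sequence of functionals of norm one and $\varepsilon_n\to0$, then $Q_0$ is not unavoidable.*

*Proof.* Passing to a subsequence only enlarges $Q_0$. We first use this to obtain a bounded linear mapping $T:\ell_1\to F$ with $f_n(Ta)=a_n$ for all $n$ and $a$.

If $W\subset F'$ is a finite-dimensional subspace, then $\liminf\operatorname{dist}(f_n,W)\ge1/2$. Indeed, suppose that $\|f_n-g_n\|\le c$ along a subsequence, with $g_n\in W$. We may assume $g_n\to g$. Weak\* lower semicontinuity of the norm gives $\|g\|\le c$, whence $1\le2c$.

Now $\operatorname{dist}(f,W)$ is the norm of $f$ on the common kernel of $W$. We can therefore select inductively a subsequence, again denoted $(f_n)$, and vectors $z_n$ with $\|z_n\|\le3$ such that
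$$f_n(z_n)=1,\qquad f_m(z_n)=0\ \ (m<n),\qquad |f_m(z_n)|\le2^{-m}\ \ (m>n).$$
The matrix $(f_m(z_n))$ defines an operator $B$ on $\ell_1$ at distance at most $1/2$ from the identity. Put $Ta=\sum_n(B^{-1}a)_nz_n$.

Let $N$ and $Q_0$ refer to this subsequence. As $F/N$ embeds linearly in $c_0$, we may take $|X|\le\mathfrak c$. Assign distinct sequences $r_i\in\{0,1\}^{\mathbb N}$ to the indices $i\in I$. For a null sequence $c$, let $m_c(k)$ be the least $m$ such that $|c_n|\le4^{-k}$ for all $n\ge m$. We write $m_x$ when $c=(f_n(x))$.

Let $\{g_\alpha\mid\alpha<\mathfrak d\}$ be a family of functions $\mathbb N\to\mathbb N$, of least cardinality, such that every function $\mathbb N\to\mathbb N$ is majorized by one of them. The cardinal $\mathfrak d$ is uncountable. For any family $H$ of fewer than $\mathfrak d$ functions there is a function $g$ such that

$$\text{for each finite }H_0\subset H,\quad g(k)>\max_{h\in H_0}h(k)\ \text{ for infinitely many }k. \tag{6}$$

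Otherwise the finite maxima of members of $H$, increased by integer constants, would form a majorizing family of cardinality less than $\mathfrak d$.

Define the *rank* of $i=(x,j)$ as the least $\alpha$ with $m_x\le g_\alpha$. By recursion on $\alpha<\mathfrak d$ we define a null sequence $b^\alpha$ and the vectors $w_i$ of rank $\alpha$. At stage $\alpha$, choose $g$ satisfying (6) for
$$H=\{m_\varepsilon\}\cup\{g_\beta\mid\beta\le\alpha\}\cup\{m_{b^\beta}\mid\beta<\alpha\}.$$
Choose pairwise distinct integers
$$n_\alpha(s,\sigma)\ge g(k)\qquad(k\in\mathbb N,\ s\in\{0,1\}^k,\ \sigma=\pm1).$$
Let $b^\alpha$ equal $2^{-k}$ at the positions belonging to $k$, and zero elsewhere. For $i$ of rank $\alpha$, let $a^i$ equal $\sigma2^{-k}$ at $n_\alpha(r_i|k,\sigma)$, for all $k$ and $\sigma$, and zero elsewhere. Then $\|a^i\|_1=2$ and $|a^i|\le b^\alpha$. Put $w_i=Ta^i$.

Let $y$ be a sum as in (5), and let $i_1=(x_1,j_1)\in J$ have the greatest rank, say $\alpha$. Put $n=n_\alpha(r_{i_1}|k,\operatorname{sgn}\lambda_{i_1})$. By (6), there are infinitely many $k$ for which the following hold:

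- the segments $r_i|k$, $i\in J$, are distinct;
- $\varepsilon_n\le4^{-k}$, and $|f_n(x)|\le4^{-k}$ for all $(x,j)\in J$;
- $|a^i_n|\le4^{-k}$ for all $i\in J$ of rank less than $\alpha$.

The first condition gives $a^i_n=0$ for all $i\in J\setminus\{i_1\}$ of rank $\alpha$. Hence
$$f_n(y)\ge\frac{|\lambda_{i_1}|}{j_1}\,2^{-k}-2\cdot4^{-k}\sum_{i\in J}|\lambda_i|.$$
For large such $k$ this exceeds $4^{-k}\ge\varepsilon_n$, which proves (5). ∎

**Lemma 4.** *Let $\theta$ be an uncountable regular cardinal, let $(f_\alpha)_{\alpha<\theta}$ be a weak\* null family of functionals of norm one, and let all $\varepsilon_\alpha$ be zero. If $\operatorname{dens}(F/N)\le\max\{\theta,\mathfrak c\}$, then $Q_0$ is not unavoidable.*

*Proof.* For each $y\in F$ there is $\rho(y)<\theta$ with $f_\alpha(y)=0$ for all $\alpha\ge\rho(y)$. Take $|X|\le\max\{\theta,\mathfrak c\}$. Partition $I$ into possibly empty sets $I_\alpha$, $\alpha<\theta$, such that $|I_\alpha|\le\mathfrak c$ and $\rho(x)$ is constant for $(x,j)\in I_\alpha$. Assign distinct sequences $r_i\in\{0,1\}^{\mathbb N}$ to the members of each $I_\alpha$. Fix pairwise distinct positive integers $n(s,\sigma)$, for all finite binary sequences $s$ and $\sigma=\pm1$.

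At stage $\alpha$, choose ordinals $\gamma_1<\gamma_2<\dots<\theta$ and vectors $z_n$ such that
$$\|z_n\|\le2,\qquad f_{\gamma_n}(z_n)=1,\qquad\gamma_{n+1}\ge\rho(z_n).$$
By regularity, we can take $\gamma_1$ above all ordinals chosen at earlier stages, and above $\rho(x)$ for all $(x,j)\in\bigcup_{\beta\le\alpha}I_\beta$. For $i\in I_\alpha$ put
$$w_i=\sum_{k\in\mathbb N}\ \sum_{\sigma=\pm1}\frac{\sigma}{n(r_i|k,\sigma)!}\;z_{n(r_i|k,\sigma)} .$$

Let $y$ be a sum as in (5). Let $\alpha$ be the last stage represented in $J$, and let $i_1=(x_1,j_1)\in J\cap I_\alpha$. Take $k$ so large that the segments $r_i|k$, $i\in J\cap I_\alpha$, are distinct, and put $n=n(r_{i_1}|k,\operatorname{sgn}\lambda_{i_1})$. The functional $f_{\gamma_n}$ of stage $\alpha$ annihilates every $x$ with $(x,j)\in J$, every $w_i$ of an earlier stage, and $z_1,\dots,z_{n-1}$. Therefore
$$f_{\gamma_n}(y)\ge\frac{|\lambda_{i_1}|}{j_1\,n!}-2\sum_{i\in J}|\lambda_i|\sum_{m>n}\frac1{m!}.$$
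Since $n\to\infty$ with $k$, this is positive for large $k$. ∎

**Theorem 2.** *Let $Q$ be a closed convex subset of a Banach space $F$, with $0\in Q\ne\{0\}$.*

(i) *Suppose that $\operatorname{dens}F\le\max\{\aleph_2,\mathfrak c\}$, or that $F$ is reflexive, or that GCH holds. Then the statements of Theorem 1 hold if and only if $Q$ is nearly solid.*

(ii) *Without any of these assumptions, (1) holds for every dense convex cone $P\subset F$ if and only if $Q$ is nearly solid.*

*Proof.* Sufficiency was noted in Section 2. For necessity, in both parts, suppose that $Q$ is unavoidable but not nearly solid. Take the family of Lemma 2. Since $Q\subset Q_0$, Lemma 3 shows that $\theta$ is uncountable.

(i) The space $F/N$ embeds in the set of eventually zero real sequences of length $\theta$. This set has cardinality $2^{<\theta}=\sup\{2^\kappa\mid\kappa<\theta\text{ a cardinal}\}$. Together with Lemma 4, this gives

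$$\max\{\theta,\mathfrak c\}<\operatorname{dens}(F/N)\le2^{<\theta}. \tag{7}$$

Under GCH we have $2^{<\theta}=\theta$, so (7) is impossible. Since $2^{<\aleph_1}=\mathfrak c$, relation (7) always forces $\theta\ge\aleph_2$, and hence $\operatorname{dens}F>\max\{\aleph_2,\mathfrak c\}$. If $F$ is reflexive, the $f_\alpha$ span a norm dense subspace of $(F/N)'$. Then $\operatorname{dens}(F/N)\le\theta$, again contradicting (7).

(ii) Passing to a cofinal subfamily, we may assume that there are vectors $z_\alpha$ with $f_\alpha(z_\alpha)=1$ and $f_\beta(z_\alpha)=0$ for $\beta>\alpha$. Let $P$ consist of zero and all $y$ for which $(f_\alpha(y))$ has a last nonzero term, this term being positive. Then $P$ is a convex cone. It is dense, because $y+tz_\alpha\in P$ for all $t>0$ and all large $\alpha$. But $P\cap Q=\{0\}$, so (1) fails. ∎

Klee [7] characterized the convex sets on which only continuous linear functionals are bounded. His condition involves finite codimension and the interior of $Q-Q$; the one-sided version is discussed in [10]. Such tests cannot detect the interior of $Q$ itself. For instance, the positive cone of $\ell_2$ meets every dense hyperplane, since positive functionals on $\ell_2$ are continuous.

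Perturbing a dense family so that its span avoids a given set is a familiar device, used for complements of linear subspaces in [2] and, also without separability, in [9]. In Lemmas 3 and 4 we need in addition to control signs, for all finite combinations at once. The selection at the beginning of Lemma 3 is of the kind used by Johnson and Rosenthal [6].

Closedness is essential in Theorem 2 (i). Choose a well-ordered Hamel basis of $\ell_2(\omega_1)$ such that each $\ell_2(\alpha)$, $\alpha<\omega_1$, is spanned by an initial segment. Let $Q$ consist of zero and the vectors whose last nonzero coefficient is positive. If $y\in\ell_2(\alpha)$ and $d\notin\ell_2(\alpha)$, then one of $y\pm d$ lies in $Q$. Hence this proper convex cone is unavoidable and dense, and it is not nearly solid.

**5. A cone without interior points.** By (7), the first possible closed example has $\theta=\aleph_2$ and density character $\aleph_3$. We now construct one.

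Let $S$ be the set of ordinals below $\omega_2$ of cofinality $\omega_1$. Order $\{0,1\}^{\omega_1}$ lexicographically. We use the following hypotheses.

(H1) $\mathfrak c=\aleph_1$.

(H2) There are cofinal sets $C_\alpha\subset\alpha$ of order type $\omega_1$, for $\alpha\in S$, such that each closed unbounded subset of $\omega_2$ contains some $C_\alpha$.

(H3) There is a set $\Gamma\subset\{0,1\}^{\omega_1}$ of cardinality $\aleph_3$, no member of which is eventually zero, with the following property. Whenever $M_0\subset M\subset\mathbb N$ and $t^i_n$ $(i<\omega_3,\ n\in M)$ are pairwise distinct members of $\Gamma$, there are $i\ne j$ such that
$$t^i_n<t^j_n\quad(n\in M_0),\qquad t^i_n>t^j_n\quad(n\in M\setminus M_0).$$

Hypothesis (H2) is a club guessing principle in the sense of Shelah [12]. Hypothesis (H3) is entangledness for countable tuples; see [1] and [13, Definition 1.1]. We obtain it by the usual argument for Cohen reals, carried out one cardinal higher.

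Note that (H1) gives $\aleph_2^{\aleph_0}=\aleph_2$. In particular, every family of $\aleph_3$ countable sets contains a Δ-system of cardinality $\aleph_3$.

**Lemma 5.** *If ZFC is consistent, then so is ZFC together with* (H1)–(H3).

*Proof.* Start from the constructible universe, where CH holds. By Jensen's diamond theorem [5], there are sets $B_\alpha\subset\alpha$ such that, for each $B\subset\omega_2$, the equation $B\cap\alpha=B_\alpha$ holds for a stationary set of $\alpha\in S$. Choosing $C_\alpha\subset B_\alpha$ whenever $B_\alpha$ is cofinal in $\alpha$, we obtain (H2).

Force with the countable partial functions from $\omega_3\times\omega_1$ to $\{0,1\}$. This forcing is countably closed and satisfies the $\aleph_2$-chain condition. It preserves cardinals and cofinalities and adds no countable sequences of ordinals. Moreover, every closed unbounded subset of $\omega_2$ in the extension contains one from the ground model. Thus (H1) and (H2) persist.

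Let $\Gamma$ consist of the rows $t_\nu$, $\nu<\omega_3$, of the generic function. By genericity they are distinct and not eventually zero. Suppose that a condition $p$ forces a family $t_{\nu(i,n)}$ to violate (H3), for given $M_0\subset M$. For each $i<\omega_3$, choose an extension $p_i$ of $p$ which decides $(\nu(i,n))_{n\in M}$. We may take its domain to be $J_i\times\rho_i$, where $\rho_i<\omega_1$ and $J_i$ contains all the $\nu(i,n)$.

Pass to $\aleph_3$ indices for which the $J_i$ form a Δ-system with root $J$ and the following do not depend on $i$: the ordinal $\rho_i=\rho$, the restriction of $p_i$ to $J\times\rho$, and the rows $p_i(\nu(i,n),\cdot)$ for $n\in M$. For two such indices $i\ne j$, the union $p_i\cup p_j$ is a condition. Hence the ordinals $\nu(i,n)$, $\nu(j,n)$, $n\in M$, are all distinct.

Extend this condition at $(\nu(i,n),\rho)$ and $(\nu(j,n),\rho)$ by the values $0,1$ if $n\in M_0$, and by $1,0$ otherwise. The extension forces the inequalities in (H3), a contradiction. ∎

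Assume (H1)–(H3). Enumerate the eventually zero members of $\{0,1\}^{\omega_1}$ as $d_\xi$, $\xi<\omega_1$. Between any two members $s<t$ of $\Gamma$ lies some $d_\xi$: keep $t$ up to and including its first difference from $s$, and continue with zeros.

Partition $\Gamma$ into sets $\Gamma_\alpha$, $\alpha\in S$, each of cardinality $\aleph_3$. Let $(\gamma^\alpha_\xi)_{\xi<\omega_1}$ be the increasing enumeration of $C_\alpha$, and put $I^\alpha_\xi=[\gamma^\alpha_\xi,\gamma^\alpha_{\xi+1})$. We define two kinds of *generators*, which are functions on $\omega_2$.

- For $\beta<\omega_2$, the generator $e_\beta$ is the indicator of $[0,\beta)$. Its *level* is $\beta$.
- For $t\in\Gamma_\alpha$, the generator $a_t$ is the indicator of $\bigcup\{I^\alpha_\xi\mid d_\xi<t\}$. Its level is $\alpha$.

Together, the generators map $\omega_2$ into the cube $\{0,1\}^{\omega_2\sqcup\Gamma}$. Let $L$ be the closure of the image, with the zero point removed. Then $L$ is locally compact, and we identify $\omega_2$, as a set, with a dense subset of $L$. The generators extend to $L$ as the coordinate functions. Put
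$$F=C_0(L),\qquad Q=\{y\in F\mid y\ge0\}.$$

The sets $L_\beta=\{e_\beta=1\}$ are compact, open and increasing, and none of them equals $L$. They cover $L$, since $a_t\le e_\alpha$ for $t\in\Gamma_\alpha$. Thus $L$ is not compact. Every $y\in F$ vanishes outside a σ-compact set, hence outside some $L_\beta$.

The Stone–Weierstrass theorem gives $\operatorname{dens}F\le\aleph_3$. Equality holds because the $a_t$, $t\in\Gamma_\alpha$, are at mutual distance one.

The next proof adapts Shelah's argument for interval algebras [13, Proposition 1.5] to generators of different levels.

**Lemma 6.** *Among any $\aleph_3$ distinct functions in $F$ there are two, $y$ and $y'$, with $y\le y'$.*

*Proof.* Let the functions be $y_i$, $i<\omega_3$. Each extends continuously to the cube, and the extension depends on countably many coordinates. Thus
$$y_i=\Phi_i(g^i_1,g^i_2,\dots),$$
where $\Phi_i$ is continuous on $\{0,1\}^{\mathbb N}$ and $g^i_1,g^i_2,\dots$ are distinct generators.

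There are only $\mathfrak c$ possible functions $\Phi_i$. Passing to $\aleph_3$ indices, we may assume that $\Phi_i$ does not depend on $i$, and that neither do the kind and the level $\alpha_n$ of $g^i_n$. We may also assume that the sets $\{g^i_n\mid n\in\mathbb N\}$ form a Δ-system in which each member of the root occupies a fixed position. Let $M$ be the set of the remaining positions. For $n\in M$ we then have $g^i_n=a_{t^i_n}$, and all the $t^i_n$ are distinct.

Fix $n\in M$. If $\alpha_m>\alpha_n$ and $\alpha_m\in S$, then $C_{\alpha_m}\cap\alpha_n$ is countable. Since $\alpha_n$ has cofinality $\omega_1$, we can choose $\delta_n<\alpha_n$ above all these sets and above all $\alpha_m<\alpha_n$. Then

$$g^i_m\text{ is constant on }[\delta_n,\alpha_n)\quad\text{whenever }\alpha_m\ne\alpha_n. \tag{8}$$

For each $i$, choose $\rho<\omega_1$ so large that, for every $n\in M$, the order-convex set
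$$U_n=\{t\in\{0,1\}^{\omega_1}\mid t|\rho=t^i_n|\rho\}$$
contains no $d_\xi$ with $\gamma^{\alpha_n}_\xi<\delta_n$, and no $t\ne t^i_n$ for which $a_t$ is among the $g^i_m$. This is possible because only countably many points have to be excluded. By (H1), after passing once more to $\aleph_3$ indices, the sets $U_n$ do not depend on $i$. Being distinct cylinders of the same length, they are pairwise disjoint. Put
$$W_n=\bigcup\{I^{\alpha_n}_\xi\mid d_\xi\in U_n\}\subset[\delta_n,\alpha_n)\qquad(n\in M).$$

These subsets of $\omega_2$ have three properties.

- They are pairwise disjoint. For equal levels this follows from the disjointness of the $U_n$, and for different levels from the choice of the $\delta_n$.
- On $\omega_2\setminus W_n$, the function $g^i_n$ does not depend on $i$, since all $t^i_n$ lie in the order-convex set $U_n$.
- On $W_n$, each $g^i_m$ with $m\ne n$ is constant. For different levels this is (8). For equal levels, either $g^i_m=e_{\alpha_n}$, or $g^i_m=a_t$ with $t\notin U_n$.

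By the first two properties, the constants in the third do not depend on $i$. Consequently $y_i$ does not depend on $i$ on $\omega_2\setminus\bigcup_{n\in M}W_n$, and there are real numbers $b_n,c_n$, independent of $i$, such that
$$y_i=b_n+c_n\,a_{t^i_n}\quad\text{on }W_n.$$

Apply (H3) with $M_0=\{n\in M\mid c_n\ge0\}$. Since $a_t$ increases with $t\in\Gamma_{\alpha_n}$, we obtain $i\ne j$ with $y_i\le y_j$ on $\omega_2$, hence on $L$. ∎

**Theorem 3.** *Assume* (H1)–(H3). *Then there is a non-compact locally compact Hausdorff space $L$, with $\operatorname{dens}C_0(L)=\aleph_3$, such that the positive cone $Q$ of $C_0(L)$ satisfies the statements of Theorem 1. Every point of $Q$ is annihilated by a nonzero positive continuous functional. In particular, the interior and the quasi relative interior of $Q$ are empty.*

*Proof.* Every function in $F$ vanishes at some point of $L$. As $Q-Q=F$, this proves the last two assertions. It remains to show that $Q$ is unavoidable. Let $P$ be a dense linear subspace of $F$, and put
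$$Z=\{z\in L\mid p(z)=0\text{ for each }p\in P\cap Q\}.$$

We claim that $Z\subset L_\beta$ for some $\beta$. Otherwise, for each $\beta$ there is $h(\beta)>\beta$ such that $Z$ meets $L_{h(\beta)}\setminus L_\beta$. The ordinals closed under $h$ form a closed unbounded set, which by (H2) contains some $C_\alpha$. For this $\alpha$,
$$Z\cap\bigl(L_{\gamma^\alpha_{\xi+1}}\setminus L_{\gamma^\alpha_\xi}\bigr)\ne\emptyset\qquad\text{for every }\xi<\omega_1.$$
If $s<t$ belong to $\Gamma_\alpha$, choose $\xi$ with $s<d_\xi<t$. Then
$$a_t-a_s\ge e_{\gamma^\alpha_{\xi+1}}-e_{\gamma^\alpha_\xi}$$
on $\omega_2$, hence on $L$. So $a_t-a_s$ takes the value $1$ on $Z$.

For $t\in\Gamma_\alpha$ choose $p_t\in P$ with $\|p_t-a_t\|<1/2$. These $\aleph_3$ functions have distinct restrictions to $Z$. By Lemma 6, the difference of two of them lies in $P\cap Q$. This contradicts the definition of $Z$ and proves the claim.

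Now let $y\in F$. Take $\beta$ such that $Z\subset L_\beta$ and $y$ vanishes outside $L_\beta$. Choose $p\in P$ with $\|p-2e_\beta\|<1$. Then $p\ge1$ on $L_\beta$, and $p$ vanishes outside some $L_{\beta'}$ with $\beta'>\beta$. The compact set $L_{\beta'}\setminus L_\beta$ misses $Z$, so a finite sum $p_0$ of members of $P\cap Q$ is strictly positive on it. For large $c$ we get $p+cp_0\ge e_\beta$ on all of $L$. Hence
$$y+\|y\|\,(p+cp_0)\in(y+P)\cap Q.$$
Thus every dense affine subspace meets $Q$. ∎

**Corollary.** *If ZFC is consistent, then neither of the following statements can be proved or refuted in ZFC.*

(A) *Every closed convex cone which generates a Banach space and satisfies statement* (b) *of Theorem 1 has an interior point.*

(B) *A locally compact Hausdorff space $L$ is compact provided that, for every dense linear subspace $P$ of $C_0(L)$, each non-negative function in $C_0(L)$ is a uniform limit of non-negative members of $P$.*

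*Both are provable for Banach spaces of density character at most $\aleph_2$, and both are already undecidable for density character $\aleph_3$.*

*Proof.* The positive cone of $C_0(L)$ is generating, and it has an interior point only if $L$ is compact. So Theorem 2 (i) gives both statements for density character at most $\aleph_2$. It gives them without restriction under GCH, which holds in the constructible universe. By Lemma 5 and Theorem 3, both consistently fail at $\aleph_3$. ∎

**6. Duality in linear programming.** Let $Q\subset F$ be a convex cone, let $A$ and $P$ satisfy (4), and let $y_0\in F$, $u_0\in E'$. Put
$$G=\{v\in Q^o\mid A'v-u_0\in P^o\}.$$
Under an interior point condition, and for nonempty $G$, [11, Theorem 4] gives

$$\min\{\langle y_0,v\rangle\mid v\in G\}=\sup\{\langle x,u_0\rangle\mid x\in P,\ Ax-y_0\in Q\}. \tag{9}$$

**Theorem 4.** *Let $Q$ be a closed convex cone in a Banach space $F$, and suppose that $Q$ is not a linear subspace.*

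(i) *If $Q$ is unavoidable, then for all data as above the program on the right of (9) is feasible. Its value is finite if and only if $G\ne\emptyset$, and in that case the minimum is attained and (9) holds.*

(ii) *If $Q$ is not unavoidable, then there are data as above, with $A$ the identity of $F$, for which both programs are feasible and their values differ by at least $1$.*

*Proof.* (i) The dense affine subspace $AP-y_0$ meets $Q$, which gives feasibility. For feasible $x$ and $v\in G$ we have $\langle x,u_0\rangle=\langle Ax,v\rangle\le\langle y_0,v\rangle$. Conversely, suppose that the supremum $c$ is finite. Lemma 1, applied to $Q+y_0$, gives $v\in F'$ with $A'v=u_0$ on $P$ and $v\le c$ on $Q+y_0$. Since $Q$ is a cone, $v\in G$ and $\langle y_0,v\rangle\le c$.

(ii) Let $y+D$ miss $Q$, where $D$ is a dense linear subspace, and put $D_1=D+\mathbb Ry$. We may assume that $D_1$ contains a point $q\in Q\setminus(-Q)$. Indeed, suppose that $D_1\cap Q\subset-Q$, and take any $q\in Q\setminus(-Q)$. If $d-q\in Q$ with $d\in D_1$, then $d\in D_1\cap Q$, whence $-q=(d-q)-d\in Q$, which is false. So $-q+D_1$ misses $Q$, and we can replace $(y,D)$ by $(-q,D_1)$.

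The functional $g(d+ty)=t$ is discontinuous on $D_1$ and non-positive on $D_1\cap Q$. Separating $-q$ from $Q$ and rescaling, we find $v\in Q^o$ with $v(q)=g(q)-1$. Take
$$P=\{x\in D_1\mid g(x)=v(x)\},\qquad y_0=-q,\qquad u_0=v.$$
The subspace $P$ is dense. Hence $G=\{v\}$, and the left side of (9) equals $-v(q)$. On the right, $x=0$ is feasible, and every feasible $x$ satisfies
$$v(x)=g(x+q)-g(q)\le-g(q)=-v(q)-1 .$$
The two values therefore differ by at least $1$. ∎

Under any of the assumptions of Theorem 2 (i), every closed generating convex cone with empty interior thus admits a finite duality gap with data satisfying (4). For the cone of Theorem 3, no such gap occurs.

**References**

[1] U. AVRAHAM and S. SHELAH: Martin's axiom does not imply that every two $\aleph_1$-dense sets of reals are isomorphic, Israel J. Math. 38 (1981), 161–176.

[2] L. BERNAL-GONZÁLEZ and M. ORDÓÑEZ CABRERA: Lineability criteria, with applications, J. Funct. Anal. 266 (2014), 3997–4025.

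[3] J.M. BORWEIN and A.S. LEWIS: Partially finite convex programming, Part I: Quasi relative interiors and duality theory, Math. Programming 57 (1992), 15–48.

[4] M. HINTERMÜLLER, C.N. RAUTENBERG and S. RÖSEL: Density of convex intersections and applications, Proc. R. Soc. A 473 (2017), 20160919.

[5] R.B. JENSEN: The fine structure of the constructible hierarchy, Ann. Math. Logic 4 (1972), 229–308.

[6] W.B. JOHNSON and H.P. ROSENTHAL: On $w^*$-basic sequences and their applications to the study of Banach spaces, Studia Math. 43 (1972), 77–92.

[7] V.L. KLEE: Boundedness and continuity of linear functionals, Duke Math. J. 22 (1955), 263–269.

[8] K. KUNEN: Set theory. An introduction to independence proofs, North-Holland, Amsterdam, 1980.

[9] P. LEONETTI, T. RUSSO and J. SOMAGLIA: Dense lineability and spaceability in certain subsets of $\ell_\infty$, arXiv:2203.08662.

[10] P.J. RABIER: Baire category and the exterior of convex sets, arXiv:1206.1970.

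[11] W. SCHIROTZEK: On Farkas type theorems, Comment. Math. Univ. Carolinae 22 (1981), 1–14.

[12] S. SHELAH: Cardinal arithmetic, Oxford Univ. Press, Oxford, 1994.

[13] S. SHELAH: σ-entangled linear orders and narrowness of products of Boolean algebras, Fund. Math. 153 (1997), 199–275.

[14] H. YAMABE: On an extension of the Helly's theorem, Osaka Math. J. 2 (1950), 15–17.
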